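# Competitively Optimal Black-Box Composition for Entropic Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who reuses a random secret must privatize each response before seeing the next query. Composition theorems for this setting account for the accumulated risk, and the strongest ones optimize the noise round by round. They do not say how the resulting utility compares with the best utility achievable.

We determine this gap, up to constant factors, in the worst case over metric utility losses. The benchmark is the best mechanism with leakage budget $\lambda$ that knows the leakage function and *all queries in advance*. We construct one online *black-box* mechanism that, for every metric and every $A\ge2$, uses budget $A\lambda$ and has error within a factor $O(1+\log\lambda/\log A)$ of the benchmark. The factor does not depend on the number of rounds, the output dimension or the entropy of the secret. We prove a matching lower bound, even for white-box mechanisms that control only mutual information. The budget overhead can also be reduced to nearly $1$, with a factor that is still logarithmic in $\lambda$.

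The privacy guarantee is non-asymptotic and holds against every adaptive adversary. Under adaptive queries, the error is controlled on each branch of the interaction by a radius that also bounds the error of every private mechanism from below.

**Keywords:** Black-Box Privatization, Adversarial Adaptive Composition, PAC Privacy, Maximal Leakage, Competitive Analysis

## 1 Introduction

A secret that is used many times leaks many times. Its holder faces three questions: ❶ how much risk has accumulated; ❷ how to randomize the current response; and ❸ whether these decisions, taken together, sacrifice more utility than necessary. For secrets drawn from a distribution that can be sampled, PAC Privacy [15] and its successors [2,16] address ❶ and ❷ by simulation. This paper is about ❸.

### 1.1 Privacy and Utility Measures

A secret $\mathsf x\sim\mathcal D$ is drawn once. In round $t$ the adversary chooses a query $\mathsf v_t$, and the user releases some $\mathsf o_t$ in place of the true leakage $\mathcal F(\mathsf x,\mathsf v_t)$.

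A budget of $L$ nats means that the interaction multiplies the success probability of any inference by at most $e^L$. For a uniform key, this is exactly a bound on the posterior identification rate.

Utility loss is the $p$-norm, over rounds, of the distances $d(\mathcal F(\mathsf x,\mathsf v_t),\mathsf o_t)$ in an arbitrary metric $d$. This covers total squared perturbation, the number of wrong labels, edit distance, and every vector norm.

### 1.2 From Local to Global Optimality

The work [2] identified the *parallel universe* obstacle: the user sees one branch of the interaction, while privacy concerns all branches. Its solution assigns a budget to each round, optimizes the noise locally, and shows that the accounting is asymptotically tight. Zhu, Sridhar and Devadas [16] obtain linear composition of mutual information by calibrating noise to the current posterior.

Tight accounting does not imply good utility. Suppose just one of $T$ queries is informative and reveals a uniform symbol of $\lambda$ nats. That symbol can be released without error at cost $\lambda$. But any schedule of per-round budgets fixed in advance, with total $L$, gives some round at most $L/T$, and the informative query may arrive in that round. More generally, the best way to perturb one response can depend on queries that have not yet been asked.

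**Problem 1 (Global optimality).** Suppose a white-box mechanism that knows all queries in advance attains error $r$ with budget $\lambda$. What error can an online black-box mechanism guarantee with budget $A\lambda$?

**Problem 2 (Utility in every universe).** When queries are adaptive, what quantity determines the error achievable on the realized branch?

The answer to Problem 1 is
$$\Theta\Big(1+\frac{\log\lambda}{\log A}\Big)\cdot r$$
(Theorem 4). A constant overhead in leakage therefore costs a logarithmic factor in error. A constant factor in error requires, and is achieved by, leakage $\lambda^{1+c}$ with constant $c>0$.

The answer to Problem 2, up to the same overheads, is the *hiding radius* of the secret (Lemma 2 and Theorem 2).

### 1.3 Techniques Overview

The mechanism simulates independent *decoy* secrets and answers each query with a weighted median of their outputs. It consults the real secret only through yes/no tests. A test asks whether, over some recent interval, the secret's outputs stayed within a given distance of a given decoy. Either answer certifies that some decoys are far from the secret, and their weights are reduced.

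Let $Z$ be the total weight, and let $Z_+,Z_-$ be the weights that the two answers would leave. A test is allowed only if $Z_+^c+Z_-^c\le Z^c$, for a fixed $c>1$. This bounds the leakage over all universes without any budget schedule. The inequality, and the principle that distances concentrate when no such cut exists, come from Indyk's nearest-neighbor data structure for $\ell_\infty$ [6].

Indyk's argument concerns one fixed metric. Here the metric grows, the weights move, and earlier answers cannot be revised. Restarting the argument whenever $Z$ halves would lose a factor linear in the budget for summed errors. Instead, we measure time by $-\ln Z$ and group the rounds into a tree of intervals. We then pass a quantile bound from the root to the leaves. Each level adds $O(r)$ error, and the number of levels is logarithmic in the budget.

For the lower bound, each query can be answered well by revealing any one of many overlapping sets of key coordinates. The list of usable sets shrinks at random. An offline mechanism reveals one set that survives to the end. An online mechanism is forced to keep revealing new coordinates.

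## 2 Preliminaries

### 2.1 Privacy Definitions

The secret space $\mathcal X$, query space $\mathcal V$ and metric space $(\mathcal O,d)$ are finite. None of our upper bounds depends on $|\mathcal X|$ or $|\mathcal O|$. The function $\mathcal F:\mathcal X\times\mathcal V\to\mathcal O$ is deterministic; any coins it uses are regarded as part of the secret.

An *online* mechanism chooses $\mathsf o_t$ from $\mathsf x$, $\mathsf v_1,\dots,\mathsf v_t$ and its own coins. An *offline* mechanism receives $\mathsf v=(\mathsf v_1,\dots,\mathsf v_T)$ in advance. A *black-box* mechanism only samples $\mathcal D$ and evaluates $\mathcal F$ and $d$. Other mechanisms may depend on them arbitrarily.

Fix $p\in[1,\infty)$. For a transcript $\tau=(\mathsf v,\mathsf o)$, write
$$\operatorname{err}(x,\tau)=\Big(\sum_{t}d(\mathcal F(x,\mathsf v_t),\mathsf o_t)^p\Big)^{1/p},\qquad 
D_{\mathsf v}(x,x')=\Big(\sum_t d(\mathcal F(x,\mathsf v_t),\mathcal F(x',\mathsf v_t))^p\Big)^{1/p}.$$
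All implicit constants are absolute. In particular, they do not depend on $p$.

**Definition 1 (Leakage budget).** *A mechanism is $L$-private if, for every adversary and every fixing of its coins, there is a distribution $W$ on transcripts with $\Pr(\tau\mid x)\le e^LW(\tau)$ for all $x,\tau$. For an offline mechanism, the query sequence is fixed.*

Equivalently, $\sum_\tau\max_x\Pr(\tau\mid x)\le e^L$, which is a bound on maximal leakage [7]. In the notation of PAC Privacy, it gives $\delta_\rho\le e^L\delta_{o,\rho}$ for every inference criterion $\rho$. Here $\delta_{o,\rho}$ and $\delta_\rho$ are the optimal prior and posterior success rates. For a uniform secret, it is equivalent to an optimal identification rate of at most $e^L/|\mathcal X|$.

### 2.2 Bayesian Analysis Tools

The first lemma is standard. All proofs are in the appendices.

**Lemma 1 (Change of measure).** *Let $\ell>0$, and let $E$ be a set of pairs such that $\mathcal D\{x:(x,\tau)\in E\}\le e^{-\ell}$ for every $\tau$.*

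1. *An $L$-private mechanism has $\Pr(E)\le e^{L-\ell}$ and $I(\mathsf x;\tau)\le L$.*
2. *If $I(\mathsf x;\tau)\le L$, then $\Pr(E)\le(L+\ln2)/\ell$.*

**Definition 2 (Hiding radius).** *For a secret $x$ and a query sequence $\mathsf v$, let*
$$R_\ell(x,\mathsf v)=\min\big\{r\ge0:\ \mathcal D\{x':D_{\mathsf v}(x,x')\le r\}\ge e^{-\ell}\big\}.$$

This is the error needed to blend into an $e^{-\ell}$ fraction of the prior. Probabilities of distortion balls play a similar role in lossy compression [8].

**Lemma 2 (Lower bound on the realized branch).** *For every $L$-private mechanism and every adaptive adversary, with $\mathsf v$ the realized query sequence,*
$$\Pr\big(\operatorname{err}(\mathsf x,\tau)<\tfrac12R_\ell(\mathsf x,\mathsf v)\big)\le e^{L-\ell}.$$
*The same holds for offline mechanisms. If only $I(\mathsf x;\tau)\le L$ is assumed, the bound is $(L+\ln2)/\ell$.*

## 3 Towards Globally Competitive Adaptive Mechanisms

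### 3.1 Decoys, Penalties and Tests

The inputs are $\ell\ge2$, an overhead $A>1$, a target radius $r>0$, and a sample size $m$. Set
$$\theta=A^{1/3},\qquad \Lambda=\theta\ell,\qquad B=\Lambda-\ell,\qquad \gamma=\ln\frac{15\theta}{\theta-1}.$$
Rescale $d$ and $r$ by a common factor so that $r^p=B$.

Given decoys $\bar x_1,\dots,\bar x_m$, put $y_t^i=\mathcal F(\bar x_i,\mathsf v_t)$ and $y_t^\star=\mathcal F(\mathsf x,\mathsf v_t)$. For $i,j\in[m]\cup\{\star\}$, define the pseudometric
$$\Delta_{s,t}(i,j)=\Big(\sum_{s<u\le t}d(y_u^i,y_u^j)^p\Big)^{1/p}.$$

The state is a *penalty vector* $b\in[0,\infty)^m$. Its value at the end of round $s$ is $b_s$. Its weights and total weight are
$$w_b(i)=e^{-b(i)}\,\mathbf 1[b(i)\le B],\qquad Z(b)=\frac1m\sum_iw_b(i).$$

**Definition 3 (Admissible test).** *In round $t$, with current state $b$, a test consists of a time $0\le s<t$ and decoys $j,i_0$ with $w_b(i_0)>0$. It asks whether $\Delta_{s,t}(\star,j)\le a$, where*
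$$a=\Delta_{s,t}(i_0,j)+(b(i_0)-b_s(i_0))^{1/p}+\gamma^{1/p}.$$
*The updates for "yes" and "no" are*
$$b^+(i)=\max\{b(i),\ b_s(i)+(\Delta_{s,t}(i,j)-a)_+^p\},$$
$$b^-(i)=\max\{b(i),\ b_s(i)+(a-\Delta_{s,t}(i,j))_+^p\}.$$
*Write $Z=Z(b)$ and $Z_\pm=Z(b^\pm)$. The test is admissible if*
$$\text{(T1) } Z_+^{\theta^2}+Z_-^{\theta^2}\le Z^{\theta^2},\qquad 
\text{(T2) } Z_+\le0.9Z,\qquad 
\text{(T3) } \max\{Z_+,Z_-\}\ge e^{-\Lambda}.$$

Penalties never decrease, so $a$ is well defined. Checking admissibility does not require the real secret.

**Algorithm 1** Online Decoy Mechanism

1. Draw $\bar x_1,\dots,\bar x_m$ independently from $\mathcal D$. Set $b=b_0=0$.
2. In each round $t$, receive $\mathsf v_t$, evaluate $y_t^1,\dots,y_t^m,y_t^\star$, and perform steps 3–5.
3. While an admissible test exists, take the first in a fixed order.
   - If both $Z_+$ and $Z_-$ are at least $e^{-\Lambda}$, ask the test and apply the corresponding update.
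   - Otherwise, without asking, apply the update whose total weight is at least $e^{-\Lambda}$.
4. Set $b_t=b$, and normalize $w_b$ to a probability distribution $\mu_t$. Let $\operatorname{med}_t(i)$ be the least $z$ such that $\mu_t\{i':d(y_t^i,y_t^{i'})\le z\}>1/2$.
5. Release $\mathsf o_t=y_t^i$ for the first $i\in[m]$ minimizing $\operatorname{med}_t(i)$.

### 3.2 Provable Guarantees

**Theorem 1 (Unconditional privacy).** *For every $\mathcal F$, $m$ and $T$, Algorithm 1 is $A\ell$-private. It uses $m$ simulations per round and $\operatorname{poly}(m,T,\Lambda)$ arithmetic operations and distance evaluations.*

*Moreover, there is a simulator of the same complexity, with no access to the secret, such that*
$$\Pr_{\rm real}(E)\le e^{A\ell}\Pr_{\rm sim}(E)$$
*for every secret, every adversary, and every event $E$ about the adversary's view. The adversary may hold auxiliary input that depends on the secret.*

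*Remark 1 (Computational secrets).* The auxiliary input may be a public key, which can leave the secret key with no entropy at all. The theorem still applies. A key-recovery attack with success rate $\delta$ yields, by running the simulator, an attack that uses no leakage and has success rate at least $e^{-A\ell}\delta$.

**Theorem 2 (Utility in every universe).** *There is a factor $K=K(A,\ell)$ with*
$$K=O\Big(1+\frac{\log\ell}{\log A}\Big)\ \text{ for }A\ge\tfrac32,\qquad 
K=O\Big(\frac{\log(2/\varepsilon)}{\varepsilon^2}\log\ell\Big)\ \text{ for }A=1+\varepsilon\le2,$$
*such that the following holds. Let $\beta\in(0,1)$ and*
$$m\ge2e^\ell\big(T\ln|\mathcal V|+\ln(1/\beta)\big).$$
*For every secret $x$, with probability at least $1-\beta$ over the decoys, Algorithm 1 satisfies*
$$R_{\ell-1}(x,\mathsf v)\le r\quad\Longrightarrow\quad\operatorname{err}(x,\tau)\le Kr$$
*simultaneously for all $\mathsf v\in\mathcal V^T$. For one fixed $\mathsf v$, the term $T\ln|\mathcal V|$ can be omitted.*

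Because the conclusion is simultaneous in $\mathsf v$, it covers every adaptive adversary, including one that knows the secret and the decoys. Together with Lemma 2, it gives the comparison sought in Problem 1.

**Corollary 1 (Competing with the offline optimum).** *Let $\lambda\ge0$, $r_0>0$ and $0<\beta\le1/3$. Run Algorithm 1 with*
$$\ell=\lambda+1+\ln(1/\beta),\qquad r=2r_0,\qquad m=\lceil2e^\ell\ln(1/\beta)\rceil.$$
*Consider any fixed query sequence on which some $\lambda$-private offline mechanism has error at most $r_0$ with probability at least $1-\beta$. On that sequence, Algorithm 1 has error at most $2Kr_0$ with probability at least $1-3\beta$.*

*If the offline mechanism satisfies only $I(\mathsf x;\tau)\le\lambda$, the same holds with $\ell=1+(\lambda+\ln2)/\beta$.*

*Remark 2 (The adaptive benchmark).* Under adaptive queries, the hiding radius cannot be replaced by the offline optimum for the realized sequence. Consider binary search on a uniform key, as also used in [12]. In hindsight, its $T$ threshold queries have at most $T+1$ answer patterns, so they cost only $\ln(T+1)$ nats. Yet answering them correctly online reveals $T$ bits.

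### 3.3 Multi-Scale Analysis of the Error

Fix an execution, and let $C=\{i\in[m]:\Delta_{0,T}(\star,i)\le r\}$. Throughout this subsection, assume
$$|C|\ge e^{-\ell}m. \tag{1}$$

**Lemma 3 (Soundness of penalties).** *Throughout round $t$, every decoy satisfies $b(i)\le\Delta_{0,t}(\star,i)^p$, and every test satisfies (T3).*

Fix any $j\in C$, and define the clock $g_t=-\ln Z(b_t)$. Weights only decrease, so $0=g_0\le g_1\le\dots\le g_T\le\Lambda$ and
$$\mu_t(i)\le e^{g_t-g_u}\mu_u(i)\qquad(u\le t). \tag{2}$$
For an interval of rounds $I=(s,t]$ and $k>0$, put
$$G_I=g_t-g_s,\qquad h_I(i)=\Delta_{s,t}(i,j)+(b_t(i)-b_s(i))^{1/p},$$
$$q_I(k)=\min\{q:\mu_t(h_I\le q)\ge e^{-k}\}.$$
The quantile $q_I(k)$ is nonincreasing in $k$.

The next lemma says that, once no test is admissible, a small increase in radius takes a set of mass $e^{-\theta\kappa}$ to one of mass $e^{-\kappa}$. Including the penalty increment in $h_I$ makes this increase depend on $\kappa$ rather than $\theta\kappa$. That is what gives the sharp dependence on $A$.

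**Lemma 4 (Expansion).** *For every interval $I$ and every $\kappa\ge1/5$,*
$$q_I(\kappa)\le q_I(\theta\kappa)+3(G_I+\kappa+\gamma)^{1/p}.$$

Let $c=\lceil\theta\rceil\ge2$ and $k_u=c^u/5$ for $u\ge0$. Let $\mathcal P_u$ partition the rounds $t\in[T]$ into intervals according to the value of $\lfloor g_t/k_u\rfloor$. Let $U$ be the least integer with $k_U>\Lambda$, so that $\mathcal P_U=\{(0,T]\}$. Define
$$S_u=\Big(\sum_{I\in\mathcal P_u}q_I(k_u)^p\Big)^{1/p},\qquad 
\nu=\lceil\log_\theta(4c)\rceil,\qquad H=(17+10\gamma)\frac{\theta}{\theta-1}.$$

**Lemma 5 (From the root to the leaves).** *We have $S_U\le3r$, and $S_u\le S_{u+1}+3\nu Hr$ for $0\le u<U$.*

**Lemma 6 (Error of the medians).** *We have $\operatorname{err}(\mathsf x,\tau)\le r+10S_0$.*

These lemmas give Theorem 2 with $K=31+30\nu HU$.

## 4 Limits of Online Privatization

The logarithmic factor comes from not knowing future queries. Neither white-box access nor relaxing the budget to mutual information removes it.

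**Theorem 3 (Online lower bound).** *Let $A\ge2$, $\eta=512\lceil A\rceil$, and $k=\lfloor\ln\lambda/(6\ln\eta)\rfloor\ge1$. There are an instance with a uniform secret and a distribution on query sequences, independent of the secret, with the following properties.*

1. *Every sequence in the support has a $\lambda$-private offline mechanism whose error is at most $1$ in every round, for every secret.*
2. *Suppose an online mechanism has $I(\mathsf x;\tau)\le A\lambda$ on each sequence in the support. Then, with probability at least $11/12$, its error equals $k+1$ in at least half of the rounds.*

Every finite metric embeds isometrically in a maximum-norm space. Rounding an output to the nearest embedded point at most doubles its error and adds no leakage. So the lower bound also holds, up to a factor $2$, for real vectors under the maximum norm.

**Definition 4 (Price of unknown queries).** *Let $\operatorname{Price}(A,\lambda)$ be the infimum of all $K'$ with the following property. For every instance and $r_0>0$, some $A\lambda$-private online mechanism has error at most $K'r_0$, with probability at least $0.9$, on every sequence where a $\lambda$-private offline mechanism has error at most $r_0$ with probability at least $0.99$.*

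**Theorem 4 (Tight tradeoff).** *For all $A\ge2$, $\lambda\ge20$ and $p\in[1,\infty)$,*
$$\operatorname{Price}(A,\lambda)=\Theta\Big(1+\frac{\log\lambda}{\log A}\Big).$$
*The upper bound is attained by a black-box mechanism with $O(e^\lambda)$ decoys.*

Here $e^\lambda$ is the posterior-to-prior success ratio allowed to the benchmark, which can be small even when the key is long. A simple example shows that this many simulations are needed.

**Proposition 1 (Simulation cost).** *Let $T=1$, let the secret be uniform, and let $|\mathcal O|\ge N+|\mathcal X|$. Suppose a black-box mechanism is $L$-private for every $\mathcal F$ and evaluates $\mathcal F$ on at most $m$ inputs other than the secret. Then, for some $\mathcal F$ taking at most $N$ values, it releases $\mathcal F(\mathsf x)$ with probability at most $2m/N+Ne^L/|\mathcal X|$.*

On this $\mathcal F$, exact release is $(\ln N)$-private. For large $|\mathcal X|$, any finite competitive ratio therefore requires $m=\Omega(e^\lambda)$.

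## 5 Additional Related Work

**Composition for Entropic Secrets.** The closest works are [2] and [16]. Both bound cumulative risk under per-round budgets. Neither compares cumulative error with that of an optimal offline mechanism. The optimality statements of [2] are local and asymptotic, and [16] leaves intractably large secret spaces to future work. The simulator in Theorem 1 plays the role of the reference process in [2].

**Online Differential Privacy.** Bun, Steinke and Ullman [4] separated offline, online and adaptive query release. Nikolov, Tang and Ullman [13] obtained polylogarithmic competitiveness for linear queries. Nikolov and Tang [12] extended this to adaptive queries and proved a lower bound. Those ratios grow with the data universe. Our results concern a different privacy notion, arbitrary queries and arbitrary metrics.

**Prediction and Correction.** Answering from a public set of candidates, and paying only for corrections, goes back to the median mechanism [14] and private multiplicative weights [5]. Predictive timing mitigation [3] follows a related principle. The exponential weights are those of [10].

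**Geometry and Coding.** Our tradeoff has the same form as Indyk's tradeoff between space and approximation [6], which [1] showed to be tight for decision trees. Theorem 3 uses a different construction. Causal source coding [9] also studies the cost of committing to outputs early, classically for a known source and a fixed distortion measure.

## 6 Conclusion and Future Prospects

One black-box mechanism competes with the offline optimum for every metric loss, and its tradeoff between leakage and error is optimal up to constants in the worst case.

Several limits of the result should be kept in view. The target radius is an input, and the constants have not been optimized. Budgets below a few nats are not covered. The benchmark obeys a leakage or mutual-information budget, so a mechanism designed for just one inference task may do better, except for identification of a uniform key. The lower bound does not apply to Euclidean loss. Finally, the user must be able to replace the observable, and the mechanism's own computation must be unobserved. Channels that permit only added delay or added power need a separate treatment.

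## A Proof of Lemmas 1 and 2

For an $L$-private mechanism,
$$\Pr(E)\le e^L\sum_\tau W(\tau)\,\mathcal D\{x:(x,\tau)\in E\}\le e^{L-\ell}.$$
Also, $I(\mathsf x;\tau)\le\mathbb E_{\mathsf x}D_{\rm KL}(\Pr(\cdot\mid\mathsf x)\,\|\,W)\le L$.

Under the product of the two marginals, $E$ has probability at most $e^{-\ell}$. Data processing for the indicator of $E$ gives $I(\mathsf x;\tau)\ge\ell\Pr(E)-\ln2$. This proves Lemma 1.

For Lemma 2, fix $\tau$ and consider the set of $x$ with $2\operatorname{err}(x,\tau)<R_\ell(x,\mathsf v)$. If it is nonempty, let $x_0$ be a member with the largest error. Every member $x$ satisfies
$$D_{\mathsf v}(x_0,x)\le2\operatorname{err}(x_0,\tau)<R_\ell(x_0,\mathsf v).$$
The set therefore has prior mass less than $e^{-\ell}$, and Lemma 1 applies. ∎

## B Proof of Theorem 1

*Termination.* By (T3) and step 3, $Z(b)\in[e^{-\Lambda},1]$ at all times, and $Z(b)$ never increases. By (T2), there are at most $10\Lambda$ updates to $b^+$.

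For an update to $b^-$, the inequality $(y+z)^p\ge y^p+z^p$ for $y,z\ge0$ gives
$$b^-(i_0)\ge b(i_0)+\gamma>b(i_0)+1.$$
Since $b(i_0)\le B$ beforehand, there are at most $m(B+1)$ such updates. Each search examines at most $Tm^2$ tests, which gives the complexity bound.

*Privacy.* The simulator runs Algorithm 1 with one change. Whenever a test would be asked, it answers $\pm$ with probability
$$\frac{Z_\pm^{\theta^2}}{Z_+^{\theta^2}+Z_-^{\theta^2}}\ \ge\ \Big(\frac{Z_\pm}{Z}\Big)^{\theta^2},$$
where the inequality is (T1). It never needs $y_t^\star$.

Fix the secret, the decoys, and the adversary's input and coins. The real execution is now deterministic. As long as the simulator has followed it, the simulator reproduces the next update with probability at least $(Z_{\rm new}/Z_{\rm old})^{\theta^2}$. This also holds for updates made without asking, which it reproduces with probability $1$.

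The product telescopes. The simulator therefore reproduces the whole execution with probability at least $e^{-\theta^2\Lambda}=e^{-A\ell}$. Averaging over the decoys, auxiliary input and coins proves the stated inequality.

Without auxiliary input, the law $W$ of the simulated transcript does not depend on the secret. This gives Definition 1. ∎

## C Proof of Lemma 3

We use induction over the updates. The bound holds initially, and it persists when $t$ increases.

Consider any test in round $t$. By the triangle inequality:

- if its true answer is "yes", then $\Delta_{s,t}(\star,i)\ge(\Delta_{s,t}(i,j)-a)_+$ for all $i$;
- if its true answer is "no", then $\Delta_{s,t}(\star,i)\ge(a-\Delta_{s,t}(i,j))_+$ for all $i$.

We have $b_s(i)\le\Delta_{0,s}(\star,i)^p$ and $\Delta_{0,t}^p=\Delta_{0,s}^p+\Delta_{s,t}^p$. Hence the update for the true answer preserves the bound.

After that update, every $i\in C$ has penalty at most $r^p=B$. By (1), the total weight is then at least $e^{-\ell-B}=e^{-\Lambda}$, so (T3) holds. It also follows that, when only one update has total weight at least $e^{-\Lambda}$, it is the update for the true answer. Thus the algorithm always applies that update. ∎

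## D Proof of Lemma 4

Write $I=(s,t]$, $Z=Z(b_t)$, $q=q_I(\theta\kappa)$, and
$$\xi=e^{-\gamma}=\frac{1-1/\theta}{15}.$$
The quantile $q$ equals $h_I(i_0)$ for some $i_0$ of positive weight. So, at the end of round $t$, the triple $(s,j,i_0)$ is a test with threshold $a=q+\gamma^{1/p}$. It is not admissible, because the loop has stopped. By Lemma 3, it violates (T1) or (T2).

*Step 1: "No" removes weight.* If $h_I(i)\le q$, then
$$a-\Delta_{s,t}(i,j)\ge(b_t(i)-b_s(i))^{1/p}+\gamma^{1/p},$$
so $b^-(i)\ge b_t(i)+\gamma$. These decoys have $\mu_t$-mass at least $e^{-\theta\kappa}$. Therefore
$$1-Z_-/Z\ge(1-\xi)e^{-\theta\kappa}.$$

*Step 2: "Yes" must retain weight.* We claim that
$$Z_+/Z\ge(1+\xi)e^{-\kappa}. \tag{3}$$
If (T2) fails, this follows from $0.9>\frac{16}{15}e^{-1/5}$. If (T1) fails, then
$$(Z_+/Z)^{\theta^2}>1-(Z_-/Z)^{\theta^2}\ge1-Z_-/Z\ge(1-\xi)e^{-\theta\kappa}.$$
Since $\kappa(1-1/\theta)\ge3\xi$ and $\xi\le1/15$, we obtain
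$$Z_+/Z\ge(1-\xi)e^{-\kappa/\theta}\ge(1-\xi)(1+3\xi)e^{-\kappa}\ge(1+\xi)e^{-\kappa}.$$

*Step 3: The retained weight is nearby.* Put $M=G_I+\kappa+\gamma$. If $h_I(i)>a+2M^{1/p}$, then either $b_t(i)-b_s(i)>M$ or $\Delta_{s,t}(i,j)-a>M^{1/p}$. In both cases $b^+(i)\ge b_s(i)+M$. The total contribution of these decoys to $Z_+$ is at most
$$e^{-M}Z(b_s)=\xi e^{-\kappa}Z.$$

The other decoys contribute at most $Z\cdot\mu_t(h_I\le a+2M^{1/p})$. By (3), this probability is at least $e^{-\kappa}$. Hence
$$q_I(\kappa)\le a+2M^{1/p}\le q+3M^{1/p}.\qquad ∎$$

## E Proof of Lemma 5

*The root.* Every $i\in C$ has $\Delta_{0,T}(i,j)\le2r$ and, by Lemma 3, $b_T(i)\le r^p$. So $h_{(0,T]}\le3r$ on $C$. By (1) and $Z(b_T)\le1$,
$$\mu_T(C)\ge e^{-\Lambda}>e^{-k_U}.$$
Thus $S_U\le3r$.

*Step 1: Splitting a parent.* Fix $u<U$ and write $k=k_{u+1}=ck_u$. An interval $I\in\mathcal P_{u+1}$, ending at time $t$, is the union of at most $c$ children $I'\in\mathcal P_u$. The clock advances by less than $k$ between the end of any child and time $t$. By (2) and the definition of the quantile,
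$$\mu_t\big(h_{I'}<q_{I'}(4k)\big)<e^{k}e^{-4k}=e^{-3k}.$$

Since $\ln c\le2c/5\le2k$, the union of these events over the children has mass less than $e^{-k}$. So some decoy $i$ satisfies $h_I(i)\le q_I(k)$, and also $h_{I'}(i)\ge q_{I'}(4k)$ for every child.

The $p$-th powers of both summands in $h_I$ are additive over consecutive intervals. Minkowski's inequality therefore gives $\sum_{I'}h_{I'}(i)^p\le h_I(i)^p$. It follows that
$$\sum_{I'\subseteq I}q_{I'}(4k)^p\le q_I(k)^p. \tag{4}$$

*Step 2: Expanding in each child.* Put $\kappa_z=\max\{4k/\theta^z,k_u\}$ for $z=0,\dots,\nu$. Then $\kappa_0=4k$ and $\kappa_\nu=k_u$. For $z\ge1$ we have $\kappa_{z-1}\le\theta\kappa_z$, and $1/5\le\kappa_z\le8k_u$ because $c\le2\theta$.

Applying Lemma 4 at $\kappa_1,\dots,\kappa_\nu$, and using that quantiles are monotone, gives
$$q_{I'}(k_u)\le q_{I'}(4k)+3\nu(G_{I'}+8k_u+\gamma)^{1/p}. \tag{5}$$

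*Step 3: Summing over the level.* We have $\sum_{I'\in\mathcal P_u}G_{I'}\le\Lambda$. Since $k_u\le\Lambda$, we also have $|\mathcal P_u|\le2\Lambda/k_u\le10\Lambda$. Hence
$$\sum_{I'\in\mathcal P_u}(G_{I'}+8k_u+\gamma)\le(17+10\gamma)\Lambda=HB=Hr^p.$$
By (4), (5) and Minkowski's inequality,
$$S_u\le S_{u+1}+3\nu H^{1/p}r\le S_{u+1}+3\nu Hr.\qquad ∎$$

## F Proof of Lemma 6

Two sets of $\mu_t$-mass greater than $1/2$ intersect. The choice in step 5 therefore gives
$$d(\mathsf o_t,y_t^j)\le2\operatorname{med}_t(j).$$

Fix $I\in\mathcal P_0$, ending at time $t_1$, and let $E=\{i:h_I(i)\le q_I(1/5)\}$. Then $\mu_{t_1}(E)\ge e^{-1/5}$.

For $t\in I$, the set $\{i:d(y_t^i,y_t^j)<\operatorname{med}_t(j)\}$ has $\mu_t$-mass at most $1/2$. By (2), its $\mu_{t_1}$-mass is at most $e^{1/5}/2$. Since $e^{-1/5}-e^{1/5}/2>1/5$,
$$\tfrac15\operatorname{med}_t(j)^p\le\sum_{i\in E}\mu_{t_1}(i)\,d(y_t^i,y_t^j)^p.$$
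Summing over $t\in I$ gives $\sum_{t\in I}\operatorname{med}_t(j)^p\le5q_I(1/5)^p$. Summing over $I$ and using $j\in C$, we get
$$\operatorname{err}(\mathsf x,\tau)\le r+2\cdot5^{1/p}S_0\le r+10S_0.\qquad ∎$$

## G Proof of Theorem 2 and Corollary 1

Here and in Appendix H we use the Chernoff bounds [11]. For a binomial variable $X$ with mean $\mu$ and $0<\delta<1$,
$$\Pr(X\le(1-\delta)\mu)\le e^{-\delta^2\mu/2},\qquad \Pr(X\ge2\mu)\le e^{-\mu/3}.$$

Fix $x$ and $\mathsf v$ with $R_{\ell-1}(x,\mathsf v)\le r$. Then $|C|$ is binomial with mean at least $me^{1-\ell}$. Since $e(1-1/e)^2>1$, condition (1) fails with probability at most $\exp(-me^{-\ell}/2)$. A union bound over the $|\mathcal V|^T$ sequences, or over a single sequence, gives the stated sample sizes.

Whenever (1) holds, Lemmas 5 and 6 give error at most $(31+30\nu HU)r$. Moreover,
$$U\le1+\log_c(5\Lambda)\le2+\log_c(5\ell).$$

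- For $A\ge3/2$, both $\nu$ and $H$ are bounded, and $\ln c\ge\frac13\ln A$.
- For $A=1+\varepsilon\le2$, we have $c=2$, $\nu=O(1/\varepsilon)$, and $H=O(\varepsilon^{-1}\log(2/\varepsilon))$.

This proves Theorem 2.

For Corollary 1, apply Lemma 2 to the offline mechanism at level $\ell-1$. Under either hypothesis, its error is at least $R_{\ell-1}(\mathsf x,\mathsf v)/2$ except with probability $\beta$. So $R_{\ell-1}(\mathsf x,\mathsf v)\le2r_0$ except with probability $2\beta$. Now apply Theorem 2. ∎

## H Proof of Theorem 3

The notation in this appendix is independent of Section 3. Set
$$N=\eta^k,\quad T=16N,\quad\Gamma=2048kN,\quad M=k\Gamma^T,\quad S=(4T)^2,\quad n=\Big\lfloor\frac{\eta\lambda}{2\ln S}\Big\rfloor.$$
We have $\lambda\ge N^6$ and $N\ge1024k$. Hence $\ln S\le N$ and $\ln\Gamma\le N/2$. It follows that
$$n\ge\frac{\eta\lambda}{4\ln S}\ge N^5,\qquad\ln M\le9N^2,\qquad32kN\ln M\le n. \tag{6}$$

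*Step 1: A set system.* For sets $G_1,\dots,G_M\subseteq[n]$, write $G_J=\bigcap_{i\in J}G_i$, with $G_\emptyset=[n]$. We claim that the sets can be chosen with two properties:

- **(a)** $|G_i|\le2n/\eta$ for all $i$.
- **(b)** For every $Q\subseteq[n]$ with $|Q|\le n/2$, there is $Y(Q)\subseteq[M]$ of size at most $32kN$ such that $|G_J\setminus Q|\ge n/(4N)$ for every $k$-element set $J\subseteq[M]\setminus Y(Q)$.

Put each coordinate in each $G_i$ independently with probability $1/\eta$. Property (a) fails with probability at most $Me^{-n/(3\eta)}\le e^{9N^2-N^4/3}$.

Call a $k$-element set $J$ *thin for $Q$* if $|G_J\setminus Q|<n/(4N)$. For fixed $J$ and $Q$, this size is binomial with mean at least $n/(2N)$. So $J$ is thin with probability at most $e^{-n/(16N)}$, and these events are independent for pairwise disjoint sets $J$. By (6), the probability that some $Q$ has $32N$ pairwise disjoint thin sets is at most
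$$2^nM^{32kN}e^{-2n}\le(2/e)^n.$$

The two failure probabilities sum to less than $1$, so fix a system that avoids both. For each $Q$, let $Y(Q)$ be the union of a maximal family of pairwise disjoint thin sets. Every thin set meets $Y(Q)$, which proves (b).

*Step 2: The instance.* The secret is uniform on $[S]^n$. A query is a set $v\subseteq[M]$ with $|v|\ge k$. Define
$$d_v(x,x')=\min\Big(\{k+1\}\cup\{|J|:J\subseteq v,\ x\text{ and }x'\text{ agree on }G_J\}\Big).$$
This is a metric. It vanishes only when $x=x'$, and the triangle inequality follows from $G_{J\cup J'}=G_J\cap G_{J'}$.

Let $\mathcal O$ consist of all pairs $(v,x)$. Use the distance $d_v$ between pairs with the same $v$, and $k+1$ between all other pairs. Put $\mathcal F(x,v)=(v,x)$.

Let $\mathsf v_0=[M]$. For $t=1,\dots,T$, let $\mathsf v_t$ be a uniformly random subset of $\mathsf v_{t-1}$ of size $|\mathsf v_{t-1}|/\Gamma$. Thus $|\mathsf v_T|=k$.

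*Step 3: The offline mechanism.* Choose $i\in\mathsf v_T$. Let $z$ equal $\mathsf x$ on $G_i$ and equal $1$ elsewhere, and release $(\mathsf v_t,z)$ in round $t$. Since $i\in\mathsf v_t$, each error is at most $1$. By (a), there are at most $S^{2n/\eta}\le e^\lambda$ possible transcripts, so the mechanism is $\lambda$-private.

*Step 4: An online mechanism cannot reveal many coordinates.* Let $z_t$ be the second component of its $t$-th output. Let $Q_t$ be the set of coordinates on which $\mathsf x$ agrees with at least one of $z_1,\dots,z_t$, with $Q_0=\emptyset$.

For a fixed transcript, the fraction of secrets with $|Q_T|>n/2$ is at most
$$2^n(T/S)^{n/2}=S^{-n/4}\le e^{-32A\lambda},$$
by (6). Applying Lemma 1 to each query sequence gives
$$\Pr(|Q_T|>n/2)\le\frac{A\lambda+\ln2}{32A\lambda}\le\frac1{24}. \tag{7}$$

*Step 5: Accuracy forces new coordinates.* Call round $t$ *accurate* if its error is at most $k$. In an accurate round, $G_J\subseteq Q_t$ for some $J\subseteq\mathsf v_t$ with $|J|\le k$. By enlarging $J$ within $\mathsf v_t$, we may take $|J|=k$.

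Call round $t$ *exceptional* if $|Q_{t-1}|\le n/2$ and $\mathsf v_t$ meets $Y(Q_{t-1})$. The set $Q_{t-1}$ is determined before $\mathsf v_t$ is drawn. So each round is exceptional with probability at most $32kN/\Gamma=1/64$. By Markov's inequality, at most $3T/8$ rounds are exceptional, except with probability $1/24$.

Suppose $|Q_T|\le n/2$. By (b), each accurate round that is not exceptional adds at least $n/(4N)$ coordinates to $Q_t$. There are therefore at most $2N=T/8$ such rounds.

Combining this with (7), at most $T/2$ rounds are accurate, with probability at least $11/12$. Every other round has error $k+1$. ∎

## I Proof of Theorem 4

For the upper bound, apply Corollary 1 with $\beta=0.01$ and overhead $3A/4\ge3/2$. Then $\ell=\lambda+1+\ln100\le4\lambda/3$, so the mechanism is $A\lambda$-private by Theorem 1. It uses $O(e^\lambda)$ decoys and attains the stated ratio with probability at least $0.97$.

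For the lower bound, first take $T=1$, $\mathcal F(x)=x$, the discrete metric, $r_0=1$, and a uniform secret with $|\mathcal X|>2e^{A\lambda}$. A constant output has error at most $1$. An $A\lambda$-private mechanism has error below $1$ with probability less than $1/2$. Thus $\operatorname{Price}(A,\lambda)\ge1$.

Now let $k$ and $\eta$ be as in Theorem 3. If $k\ge1$, take that instance with $r_0=T^{1/p}$. By Lemma 1 and averaging, every $A\lambda$-private online mechanism has a fixed sequence on which its error is at least
$$(k+1)(T/2)^{1/p}\ge\tfrac12(k+1)r_0$$
with probability at least $11/12$. Whether or not $k\ge1$, we conclude that
$$\operatorname{Price}(A,\lambda)\ge\max\Big\{1,\frac{\ln\lambda}{12\ln\eta}\Big\}.$$
Finally, $\ln\eta\le11\ln A$. ∎

## J Proof of Proposition 1

Choose the following independently:

- a uniform map $f:\mathcal X\to[N]$;
- a uniform injection $\pi:[N]\sqcup\mathcal X\to\mathcal O$;
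- a set $Y\subseteq\mathcal X$ that contains each point independently with probability $1/N$.

Let $\mathcal F=\pi\circ f$. Let $\mathcal F'$ equal $\pi$ on $Y$ and equal $\pi\circ f$ elsewhere.

The function $\mathcal F'$ is injective on $Y$. By Lemma 1, a run on $\mathcal F'$ satisfies $\Pr(\mathsf o=\mathcal F'(\mathsf x),\ \mathsf x\in Y)\le e^L/|\mathcal X|$. Conditioned on $\mathsf x\in Y$, its success probability is thus at most $Ne^L/|\mathcal X|$.

Couple this conditioned run with a run on $\mathcal F$, using the same secret and coins. When building $\mathcal F'$, swap the values of $\pi$ at $\mathsf x$ and $f(\mathsf x)$. The swap preserves the distribution of $\pi$ and makes the two functions agree at $\mathsf x$.

The runs then coincide unless the run on $\mathcal F$ evaluates some $x'\ne\mathsf x$ with $x'\in Y$ or $f(x')=f(\mathsf x)$. Each new evaluation does so with probability at most $2/N$. The average success probability on $\mathcal F$ is therefore at most $2m/N+Ne^L/|\mathcal X|$, and some fixed $\mathcal F$ satisfies the same bound. ∎
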